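# ON THE FORM OF THE CONDITIONAL SCORE FUNCTION AND THE COST OF ESTIMATING IT

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

A structure theorem is given for the conditional score function of a real parameter $\theta$, in models that are differentiable in quadratic mean in $\theta$ and possess, for each $\theta$, a sufficient statistic for the nuisance parameter $\eta$. Klaassen, van der Vaart and van Zwet (1988) showed that the error of estimating a multiple of this function may be added to the Cramér–Rao bound. Their model is abstract, yet in the standard examples the unknown part of the conditional score is the gradient of a log density on a Euclidean space. We ask whether it could be anything else.

Take $k+1$ values of $\eta$ whose conditional scores are affinely independent given the sufficient statistic. We show that, for almost every $\theta$ at which this holds, their $k$ log likelihood ratios have a Lebesgue density. Moreover, if a further likelihood ratio is a function of these, then that function is approximately differentiable and its gradient determines the corresponding conditional score. The exceptional values of $\theta$ can form a set of Hausdorff dimension one. If the model contains the $\beta$-smooth perturbations in these $k$ coordinates, $\beta>1$, it follows that the additional term in the bound is at least of order $N^{-1-2(\beta-1)/(2\beta+k)}$ for some $\eta$, where $N$ is the sample size.

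## 2. A STRUCTURE THEOREM AND A LOWER BOUND

Consider i.i.d. observations $X_1,\dots,X_N$ with density $f(\cdot\,;\eta,\theta)$ relative to a $\sigma$-finite measure $\mu$ on an arbitrary measurable space $(\mathcal X,\mathcal A)$. Here $\theta$ lies in an open set $\Theta\subset\mathbb R$ and $\eta$ in a set $H$ without structure. We adopt the two structural assumptions of Klaassen, van der Vaart and van Zwet (1988). The first is that a statistic $\psi(\cdot\,;\theta)$ is sufficient for $\eta$ when $\theta$ is fixed:

$$f(x;\eta,\theta)=g(\psi(x;\theta);\eta,\theta)\,h(x;\theta)\quad\text{a.e. }[\mu].\tag{2.1}$$

The second is that for every $(\eta,\theta)$, as $t\to0$,

$$f^{1/2}(\cdot\,;\eta,\theta+t)=\{1+\tfrac12t\,\tau(\cdot\,;\eta,\theta)\}f^{1/2}(\cdot\,;\eta,\theta)+o(t)\quad\text{in }L_2(\mu).\tag{2.2}$$

The range of $\psi$ is arbitrary, and $\psi$ need not even be measurable in $\theta$. The conditional score function is

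$$\tau_C(\cdot\,;\eta,\theta)=\tau(\cdot\,;\eta,\theta)-E_{\eta\theta}\{\tau(\cdot\,;\eta,\theta)\mid\psi(\cdot\,;\theta)\}.\tag{2.3}$$

Write $I=E\tau^2$ and $I_C=E\tau_C^2$. The effective information $I_E$ is the squared distance from $\tau$ to the closed linear span of the scores for $\eta$, and $I_C\le I_E\le I$.

The inequality of Klaassen, van der Vaart and van Zwet reads as follows. Suppose that $I>0$ everywhere. Let $T_N$ be an unbiased estimator of $\theta$ whose second moment, wherever it is finite, is bounded on a total variation neighbourhood. Then there is an estimator $J_N$, computed from the observations and $\theta$, such that

$$\sigma^2_{\eta\theta}(T_N)\ge\frac1{NI_E}+\frac1N\,E_{\eta\theta}\int\Big(J_N-\frac{\tau_C}{I_E}\Big)^2f\,d\mu.\tag{2.4}$$

To judge the last term one has to know how $\tau_C$ depends on $\eta$. If $\psi$ is free of $\theta$, then $\tau_C$ is the score of a conditional likelihood and does not involve $\eta$ (Godambe (1976), Lindsay (1982)). For a typical example of the opposite kind, let $X=(Y,A)$ with $Y=\theta A+e$ in $\mathbb R^k$. Here $A$ has a known distribution with nonsingular covariance matrix, and $e$ is independent of $A$ with an unknown smooth density $\eta$. Then $\psi=Y-\theta A$ and

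$$\tau_C=-(A-EA)\cdot\nabla\log\eta(\psi).\tag{2.5}$$

Van der Vaart (1988) starts from a Euclidean $\psi$ with a smooth density and a representation of this kind, and constructs efficient estimators. Assumptions (2.1)–(2.2) appear to allow much more, such as a statistic with a fractal distribution or a function $g$ that is merely measurable. We shall see that they allow little.

Fix $\eta_0,\dots,\eta_k\in H$ and write $f_j$, $\tau_j$ and $\tau_{Cj}$ for the functions belonging to $(\eta_j,\theta)$. Unless indicated otherwise, $P$ and $E$ refer to $f_0$. On the set $S=\{f_0f_1\cdots f_k>0\}$ define

$$L=\Big(\log\frac{f_j}{f_0}\Big)_{j=1}^k,\qquad\Delta=(\tau_{Cj}-\tau_{C0})_{j=1}^k,\qquad V=E(\Delta\Delta^{T}\mid\psi).\tag{2.6}$$

By (2.1), $S$ and $L$ are a.s. determined by $\psi$. Also, two members of the model with the same $\theta$ have the same conditional expectations given $\psi$ wherever both densities are positive. In particular $V$ is finite. Let

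$$R=S\cap\{\det V>0\}.\tag{2.7}$$

This is the event on which $\tau_{C0},\dots,\tau_{Ck}$ satisfy no affine relation with coefficients depending on $\psi$. In example (2.5), normal densities $\eta_j$ with identity covariance matrix, centred at the origin and at the unit vectors, give $V=\operatorname{cov}A$.

Recall that a measurable function $G$ on a Euclidean space has *approximate gradient* $\gamma$ at $y_0$ if, as $r\downarrow0$, the function $y\mapsto\{G(y_0+ry)-G(y_0)\}/r$ tends to $\gamma\cdot y$ in Lebesgue measure on the unit ball.

**Theorem 2.1.** *Suppose that (2.1) and (2.2) hold, and fix $\eta_0,\dots,\eta_k,\eta\in H$. The following statements are true for Lebesgue almost every $\theta\in\Theta$.*

*(i) The measure $P(\{L\in\cdot\,\}\cap R)$ is absolutely continuous with respect to Lebesgue measure on $\mathbb R^k$.*

*(ii) If $f(\cdot\,;\eta,\theta)/f_0=G(L)$ a.s. on $S$ for a Borel function $G$, then a.s. on $R$ the function $G$ has an approximate gradient $\nabla G$ at the point $L$, and*

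$$\tau_C(\cdot\,;\eta,\theta)=\tau_{C0}+\Delta\cdot\frac{\nabla G}{G}(L)\quad\text{a.s. on }R\cap\{G(L)>0\}.\tag{2.8}$$

The hypothesis in (ii) holds whenever $L$ is itself sufficient. If in addition $P(R)=1$, we obtain a Euclidean sufficient statistic with a Lebesgue density and a formula of type (2.5), although none of this was assumed. Differentiability in the single real variable $\theta$ thus produces regularity in $k$ dimensions.

For $k=1$ we have $\Delta=0$ a.s. on $S\setminus R$. Hence, apart from a null set of $\theta$, *two values of the nuisance parameter whose likelihood ratio has a singular distribution have the same conditional score function on their common support.*

Part (i) also restricts $\psi$ itself. Suppose that $\psi$ takes values in $\mathbb R^m$ and that the functions $g(\cdot\,;\eta_j,\theta)$ are locally Lipschitz. Then on $R$ the statistic $\psi$ charges no set of $k$-dimensional Hausdorff measure zero. So $P(R)>0$ forces $k\le m$, and if $k=m$ then $\psi$ has a Lebesgue density on $R$.

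The null set in the theorem may depend on the chosen values of $\eta$, and it can have Hausdorff dimension one. Put $B_n=2^{n(n+1)/2}$ and $Y=\sum_{n\ge1}Y_n/B_n$, where the $Y_n$ are independent and uniform on $\{0,\dots,2^{n-1}-1\}$. The law of $Y$ is singular. Let $\mu$ be the law of $(Y,A)$, with $A$ independent of $Y$ and uniform on $\{0,1\}$, and take

$$f(y,a;\eta,\theta)\propto\exp\{\eta(y+\theta a)\},\qquad\psi=y+\theta a,\qquad\eta_0=1,\ \eta_1=2.$$

Then $L$ has a singular law for every $\theta$, and $V=\operatorname{var}(A\mid\psi)$. Now let $\theta=\sum\theta_n/B_n$ with integers $0\le\theta_n\le2^{n-2}/n^2$. The laws of $Y$ and $Y+\theta$ have a common part of mass at least

$$\Pr(Y_n\ge\theta_n\text{ for all }n)\ge\prod_n\big(1-\tfrac12n^{-2}\big)>0.$$

Thus $P(R)>0$ and (i) fails. The first $n$ digits of such a $\theta$ can be chosen in $B_{n+1}^{1-o(1)}$ ways, so by the mass distribution principle these $\theta$ form a set of dimension one.

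For a location family, it is classical that finite Fisher information forces an absolutely continuous density (Huber (1964)). The closest relative of (i) is the energy image density property of Bouleau and Hirsch (1991), with $V$ in the role of the Malliavin matrix. Eriksson-Bique and Murugan (2025) established that property for general local Dirichlet forms using the structure theory of singular measures, on which we rely as well. Their forms are closed, whereas nothing of the kind is assumed here, and the example shows that the conclusion can fail at a given $\theta$. Our argument therefore treats all $\theta$ simultaneously.

We now return to (2.4). Fix $\beta>1$ and a bounded open set $O\subset\mathbb R^k$, and let $l$ be the largest integer less than $\beta$. Let $U$ be the class of functions $u$ on $\mathbb R^k$ that vanish outside $O$, whose partial derivatives of orders $0,\dots,l$ are bounded by 1, and whose derivatives of order $l$ are Hölder continuous with exponent $\beta-l$ and constant 1. With the convention that $u(L)=0$ outside $S$, define

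$$f(\cdot\,;u,\theta)=f_0\,e^{u(L)}\big/Ee^{u(L)},\qquad u\in U,\ \theta\in\Theta.\tag{2.9}$$

These densities satisfy (2.1) with the same $\psi$, and we verify in Section 4 that they satisfy (2.2). Put

$$R_O=R\cap\{L\in O\},\qquad\rho_N=N^{-2(\beta-1)/(2\beta+k)}.$$

In the next theorem $\theta$ and $\eta_0,\dots,\eta_k$ are known, and $u$ is unknown.

**Theorem 2.2.** *Suppose that (2.1) and (2.2) hold. Let $\theta$ be a point at which statement (i) of Theorem 2.1 is true and $P(R_O)>0$.*

*(i) For every $\psi$-measurable event $W\subset R_O$ with $P(W)>0$ there is a $c>0$ with the following property. For all large $N$, all numbers $c_u\ge1$ $(u\in U)$ and every estimator $\hat\tau_N$, some $u\in U$ has $I_C(u,\theta)>0$ and*

$$E_{u\theta}\int_W\{\hat\tau_N-c_u\tau_C(\cdot\,;u,\theta)\}^2f(\cdot\,;u,\theta)\,d\mu\ge c\rho_N.\tag{2.10}$$

*(ii) For every $\varepsilon>0$ there are such an event $W$, with $P(R_O\setminus W)<\varepsilon$, and estimators $\hat\tau_N$ for which the left side of (2.10), with $c_u=1$, is $O(\rho_N)$ uniformly in $u\in U$.*

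**Corollary 2.1.** *In the situation of Theorem 2.2, suppose that the model contains the densities (2.9) and that the conditions for (2.4) hold. There is a $c>0$, not depending on the estimator $T_N$, such that for all large $N$ some $u\in U$ satisfies*

$$\sigma^2_{u\theta}(T_N)\ge\frac1{NI_E(u,\theta)}+\frac{c\rho_N}{N}.\tag{2.11}$$

Once an event of arbitrarily small probability is removed from $R_O$, the minimax error in estimating the conditional score on $R_O$ is therefore of exact order $\rho_N$. This is the usual rate for a gradient in $k$ dimensions (Stone (1982)). The methods for deriving it are standard once Theorem 2.1 is available. What is new is that the dimension is the rank of a conditional covariance matrix, in a model where no dimension was given. In particular, as soon as two conditional scores differ on the common support, the bound (2.11) with $k=1$ applies to the corresponding perturbations, apart from a null set of $\theta$. A sufficient statistic of fractional dimension cannot make the problem easier than that.

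Second order lower bounds have been obtained before for particular models. Examples are Golubev and Härdle (2000) for partial linear regression, and Dalalyan, Golubev and Tsybakov (2006) for the shift of a symmetric signal in white noise, where the relative excess risk has order $\rho_N$ with $k=1$. Mou, Wainwright and Bartlett (2022) give finite sample bounds for treatment effects. These results cover biased estimators, and the first two have exact constants. Corollary 2.1 does neither, and we do not claim that it is attained. On the other hand, it requires no special form of the model.

## 3. PROOF OF THEOREM 2.1

The idea is to view $\theta\mapsto(\theta,L)$ as a random curve in $\mathbb R^d$, $d=k+1$. Nonsingularity of $V$ implies that the curves through a point have velocities spanning $\mathbb R^d$. The use of independent families of curves to obtain regularity is familiar in geometric measure theory; see Alberti (1993) and Bate (2015). We need two lemmas.

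**Lemma 3.1.** *Let $\nu$ be a Radon measure on $\mathbb R^d$, and let $v_1,\dots,v_d$ be locally $\nu$-integrable vector fields such that each distribution $\operatorname{div}(v_i\nu)$ is locally a finite signed measure. Then the restriction of $\nu$ to the set where $v_1,\dots,v_d$ are linearly independent is absolutely continuous.*

This is Corollary 1.13 of De Philippis and Rindler (2016), applied on balls to the matrix-valued measure with rows $v_i\nu$. The second lemma is a version of the constancy lemma of Allard (1986). Let $B$ be the open unit ball of $\mathbb R^d$.

**Lemma 3.2.** *Let $w:B\to[0,1]$ be measurable with average $\bar w$. If $|\int w\nabla\chi|\le\varepsilon\|\nabla\chi\|_\infty$ for all $\chi\in C_c^\infty(B)$, then $\int_B(w-\bar w)^2\le C\varepsilon^{1/2}$, where $C$ depends only on $d$.*

*Proof.* By dilation and smoothing, the hypothesis extends to Lipschitz functions $\chi$ vanishing on $\partial B$. There is a vector field $F\in W_0^{1,2}(B)$ with $\operatorname{div}F=w-\bar w$ and $\|\nabla F\|_2\le C$ (Bogovskii (1979)). For each $\lambda>0$ there is a $C\lambda$-Lipschitz field $F_\lambda$ that vanishes on $\partial B$ and equals $F$ outside a set of measure $C\lambda^{-2}$ (Lipschitz truncation; see Diening, Málek and Steinhauer (2008)). By the Cauchy–Schwarz inequality, $\|\nabla F-\nabla F_\lambda\|_1\le C/\lambda$. Hence

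$$\int(w-\bar w)^2=\int w\operatorname{div}F\le C\varepsilon\lambda+C/\lambda.$$

Take $\lambda=\varepsilon^{-1/2}$. ∎

**Construction of the curves.** Put $\eta_{k+1}=\eta$ and write $t$ for the parameter. By (2.2), the map $t\mapsto\mathbf f(t)=(f_0,\dots,f_{k+1})$ is everywhere differentiable in $L_1(\mu)$, with derivative $(\tau_jf_j)_j$. The sets

$$\{t\in\Theta:\ \|\mathbf f(s)-\mathbf f(t)\|_1\le n|s-t|\text{ for all }s\in\Theta\text{ with }|s-t|<1/n\}$$

are closed in $\Theta$ and cover it. So $\Theta$ is a countable union of compact sets on which $\mathbf f$ is Lipschitz. It suffices to prove the theorem for almost every $t$ in one such set $K$.

Redefine $\mathbf f$ outside $K$, by linear interpolation on the bounded components of $\mathbb R\setminus K$ and as a constant on the other two. The new map is Lipschitz on $\mathbb R$ and its components are probability densities. It is differentiable off $K$, and at the density points of $K$ it has the original derivative. It is therefore the Bochner integral of its derivative.

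By Fubini's theorem we may now choose jointly measurable versions $f_j(t,x)\ge0$ that are locally absolutely continuous in $t$. Their derivatives $\dot f_j$ are integrable over bounded time intervals times $\mathcal X$, and for almost every $t\in K$,

$$f_j(t,\cdot)=f(\cdot\,;\eta_j,t),\qquad\dot f_j(t,\cdot)=\tau_jf_j\quad\text{a.e. }[\mu].\tag{3.1}$$

These finitely many functions are measurable for the product of the Borel $\sigma$-field and a countably generated $\sigma$-field $\mathcal A_0\subset\mathcal A$. Let $a_1,a_2,\dots$ be the indicators of a countable algebra generating $\mathcal A_0$.

On the set of $(t,x)$ where $f_0\cdots f_k>0$, define

$$d\Pi=f_0\,dt\,d\mu,\qquad Z=(t,L),\qquad q=\frac{f_{k+1}}{f_0+f_{k+1}}.$$

Dots denote derivatives in $t$, so that $\dot Z=(1,\dot L)$. Where $L$ is bounded, both $f_0|\dot L|$ and $f_0|\dot q|$ are at most a constant times $\sum_j|\dot f_j|$. Thus $\dot Z$, $\dot q$ and $\dot f_0/f_0$ are $\Pi$-integrable over sets on which $Z$ is bounded.

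We claim that for every $C^1$ function $\Phi(z,q)$ that vanishes for large $|z|$,

$$\int a_i\Big\{\nabla_z\Phi(Z,q)\cdot\dot Z+\partial_q\Phi(Z,q)\,\dot q+\Phi(Z,q)\frac{\dot f_0}{f_0}\Big\}\,d\Pi=0.\tag{3.2}$$

To see this, regard $f_0\Phi(Z,q)$ as a function of $(t,f_0,\dots,f_{k+1})$. Its partial derivatives in the $f_j$ are bounded, and its absolute value is at most a constant times $\min(f_0,\dots,f_k)$. Extended by zero, it is therefore locally Lipschitz on $\mathbb R\times[0,\infty)^{k+2}$. Along each path it is absolutely continuous with compact support, so its derivative integrates to zero. That derivative is $f_0$ times the expression in braces where $f_0\cdots f_k>0$, and vanishes almost everywhere else. Multiplying by $a_i(x)$ and integrating over $x$ gives (3.2).

Let $\nu$ be the image of $\Pi$ under $Z$, a Radon measure on $\mathbb R^d$. Write $E^*(\cdot\mid Z)$ for conditional expectation under $\Pi$, and set

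$$v_i(z)=E^*(a_i\dot Z\mid Z=z),\qquad b_i(z)=E^*(a_i\dot q\mid Z=z).$$

We shall use the following fact twice. Let $C\subset\mathbb R^d$ be a Borel set, and let $\zeta$ be measurable for the above product $\sigma$-field and integrable over $\{Z\in C\}$. Then

$$E^*(a_i\zeta\mid Z)=0\text{ on }\{Z\in C\}\text{ for all }i\quad\Longrightarrow\quad\zeta=0\text{ a.e. on }\{Z\in C\}.\tag{3.3}$$

Indeed, since $t$ is a coordinate of $Z$, the function $\zeta1\{Z\in C\}$ integrates to zero over every product of an interval and a set of the algebra.

**Proof of (i).** Let $\Gamma$ be the set of $z$ at which $v_1(z),v_2(z),\dots$ span $\mathbb R^d$. With $\Phi$ free of $q$, (3.2) says that $\operatorname{div}(v_i\nu)$ is the image under $Z$ of $a_i(\dot f_0/f_0)\Pi$. Applying Lemma 3.1 to each of the countably many $d$-tuples of indices, we find a function $p$ such that

$$1_\Gamma\,d\nu=p(z)\,dz.\tag{3.4}$$

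For $z\notin\Gamma$, choose measurably a unit vector $\xi(z)=(\xi_0(z),\xi_1(z))\in\mathbb R\times\mathbb R^k$ orthogonal to all $v_i(z)$. By (3.3), applied on bounded subsets of the complement of $\Gamma$,

$$\xi_0(Z)+\xi_1(Z)\cdot\dot L=0\quad\text{a.e. on }\{Z\notin\Gamma\}.\tag{3.5}$$

In particular $\xi_1(Z)\ne0$ there.

For almost every $t\in K$, both (3.1) and (3.5) hold a.s. in $x$. For such $t$,

$$\dot L=(\tau_j-\tau_0)_{j=1}^k,\qquad\Delta=\dot L-E(\dot L\mid\psi).\tag{3.6}$$

Since $Z$ is a function of $\psi$, subtracting from (3.5) its conditional expectation gives $\xi_1(Z)\cdot\Delta=0$ on $\{Z\notin\Gamma\}$. Hence $V$ is singular on that event, so

$$Z\in\Gamma\quad\text{a.s. on }R.\tag{3.7}$$

By (3.4) and Fubini's theorem, for almost every $t$ the law of $L$ on $\{Z\in\Gamma\}$ has density $p(t,\cdot)$. This proves (i).

**Proof of (ii).** Let $Q(z)=E^*(q\mid Z=z)$, taken as a Borel function from $\mathbb R^d$ to $[0,1]$. Let $\Theta_0$ be the Borel set of $t$ for which $q=Q(Z)$ a.s. on $S$. For almost every $t$ the function $Q(t,L)$ is a version of $E(q\mid L)$ on $S$. So almost every $t\in K$ that satisfies the hypothesis of (ii) belongs to $\Theta_0$. Put

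$$D=\Gamma\cap\{p>0\}\cap(\Theta_0\times\mathbb R^k).$$

On $D$ the measure $\nu$ is equivalent to Lebesgue measure, and $q=Q(Z)$ a.e. on $\{Z\in D\}$.

By the differentiation theorem for Radon measures, almost every $z_0\in D$ is a Lebesgue point of $Q$ and of all the functions $1_Dpv_i$ and $1_Dpb_i$, and satisfies

$$\int_{|Z-z_0|<r,\ Z\notin D}(|\dot Z|+|\dot q|)\,d\Pi=o(r^d),\qquad\int_{|Z-z_0|<r}\frac{|\dot f_0|}{f_0}\,d\Pi=O(r^d).\tag{3.8}$$

Fix such a point. Choose $d$ indices $i$ for which the $v_i(z_0)$ form a basis, and define $\gamma\in\mathbb R^d$ by

$$\gamma\cdot v_i(z_0)=b_i(z_0)\tag{3.9}$$

for these indices. We show that $\gamma$ is the approximate gradient of $Q$ at $z_0$. Let

$$Q_r(y)=\frac{Q(z_0+ry)-r\gamma\cdot y-m_r}{r},\qquad y\in B,$$

where the constant $m_r$ is chosen so that zero is a median of $Q_r$ on $B$.

Let $\phi$ be a nondecreasing $C^1$ function that is zero on $(-\infty,0]$, positive on $(0,\infty)$ and equal to one on $[1,\infty)$. For $\chi\in C_c^\infty(B)$, apply (3.2) to

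$$\Phi(z,q)=r^{1-d}\,\chi\Big(\frac{z-z_0}r\Big)\,\phi\Big(\frac{q-\gamma\cdot(z-z_0)-m_r}{r}\Big).$$

With arguments suppressed, this yields

$$r^{-d}\int a_i\Big\{\phi\,\nabla\chi\cdot\dot Z+\chi\phi'\,(\dot q-\gamma\cdot\dot Z)+r\chi\phi\,\frac{\dot f_0}{f_0}\Big\}\,d\Pi=0.$$

Note that $\|\chi\|_\infty\le\|\nabla\chi\|_\infty$. By (3.8), the third term and the contribution of $\{Z\notin D\}$ to the first two are $o(1)\|\nabla\chi\|_\infty$, uniformly in $\chi$. On $\{Z\in D\}$ we may replace $q$ by $Q(Z)$ and condition on $Z$. What remains is

$$\int_B\Big[\phi(Q_r)\,\nabla\chi\cdot(1_Dpv_i)(z_0+ry)+\chi\,\phi'(Q_r)\,\{1_Dp(b_i-\gamma\cdot v_i)\}(z_0+ry)\Big]\,dy.$$

For the chosen indices, (3.9) and the Lebesgue point property show that this equals

$$p(z_0)\,v_i(z_0)\cdot\int_B\phi(Q_r)\nabla\chi\,dy+o(1)\|\nabla\chi\|_\infty.$$

Since $p(z_0)>0$ and the $v_i(z_0)$ form a basis, $w=\phi(Q_r)$ satisfies the hypothesis of Lemma 3.2 with $\varepsilon\to0$ as $r\to0$. As $\phi(Q_r)$ vanishes on at least half of $B$, it tends to zero in $L_2(B)$. The same argument applies to $\phi(-Q_r)$. Hence $Q_r\to0$ in measure.

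For $|y|<\frac12$ we have

$$\tfrac12Q_{r/2}(2y)-Q_r(y)=(m_r-m_{r/2})/r,$$

so $m_r-m_{r/2}=o(r)$. Also $m_r\to Q(z_0)$, because $z_0$ is a Lebesgue point of $Q$. Summing over the radii $r2^{-n}$ gives $m_r=Q(z_0)+o(r)$. Thus $Q$ has approximate gradient $\gamma=\gamma(z_0)$ at $z_0$.

Approximate gradients are unique, so $\gamma$ does not depend on the choice of basis. Therefore (3.9) holds for every $i$ with $v_i(z_0)\ne0$. Where $v_i=0$, its first coordinate $E^*(a_i\mid Z)$ vanishes, and then $b_i=0$ almost everywhere. So (3.9) holds for all $i$ at almost every point of $D$. By (3.3), applied on subsets of $D$ where $z$ and $\gamma(z)$ are bounded,

$$\dot q=\gamma(Z)\cdot\dot Z\quad\text{a.e. on }\{Z\in D\}.\tag{3.10}$$

It remains to fix $t$. Since $Q$ is approximately differentiable almost everywhere on $D$, almost all of $D$ is covered by countably many measurable sets on each of which $Q$ agrees with a $C^1$ function (Whitney (1951)). Almost everywhere on such a set, $\gamma$ is the gradient of that function. Write $\gamma=(\gamma_0,\gamma_1)\in\mathbb R\times\mathbb R^k$. By Fubini's theorem and the density theorem, for almost every $t$ the function $Q(t,\cdot)$ has approximate gradient $\gamma_1(t,\cdot)$ almost everywhere on the section $D_t$.

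For almost every $t\in K$ satisfying the hypothesis of (ii), (3.4) and (3.7) show that $L\in D_t$ a.s. on $R$. Furthermore $Q(t,\cdot)=G/(1+G)$ almost everywhere on $D_t$. Hence $G$ has approximate gradient $\gamma_1/(1-Q)^2$ almost everywhere on $D_t$. Finally, (3.1) and (3.10) give

$$q(1-q)(\tau_{k+1}-\tau_0)=\gamma_0(Z)+\gamma_1(Z)\cdot\dot L\quad\text{a.s. on }R.$$

Divide by $q(1-q)$ where $q>0$, subtract the conditional expectation given $\psi$, and use (3.6). The result is (2.8). ∎

## 4. PROOF OF THEOREM 2.2 AND THE COROLLARY

We first compute the scores of the family (2.9). As a function of $(f_0^{1/2},\dots,f_k^{1/2})$, the expression $f_0^{1/2}e^{u(L)/2}$ is Lipschitz on the closed orthant, because $u$ is $C^1$ with compact support. By (2.2), we may replace each $f_j^{1/2}$ at $\theta+t$ by $(1+\frac12t\tau_j)_+f_j^{1/2}$ at a cost $o(t)$ in $L_2(\mu)$. Dominated convergence then shows that the expression is differentiable in $L_2(\mu)$. After normalization we obtain (2.2), with score

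$$\tau_0+\sum_j\partial_ju(L)(\tau_j-\tau_0)$$

minus its mean. Consequently

$$\tau_C(\cdot\,;u,\theta)=\tau_{C0}+\nabla u(L)\cdot\Delta.\tag{4.1}$$

On $\{L\in O\}$ the densities $f_0,\dots,f_k$ are comparable, and everywhere $e^{-2}f_0\le f(\cdot\,;u,\theta)\le e^2f_0$. Hence

$$E\,|\Delta|^21\{L\in O\}<\infty,\qquad\bar I=\sup_{u\in U}I(u,\theta)<\infty.\tag{4.2}$$

Below, $c$ and $C$ denote positive constants that do not depend on $N$ or $u$.

**Proof of (i).** Let $\|\cdot\|$ be the norm of $L_2(P)$ on $W$. With positive probability, $W$ occurs and the smallest eigenvalue of $V$ exceeds some positive constant. By Theorem 2.1(i), the law of $L$ on this event is absolutely continuous. Its density is bounded away from zero on a set $D\subset O$ of positive Lebesgue measure. Thus, for all compactly supported $C^1$ functions $u$,

$$\|\nabla u(L)\cdot\Delta\|^2=E\,1_W\nabla u(L)^TV\nabla u(L)\ge c\int_D|\nabla u|^2dy.\tag{4.3}$$

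Choose disjoint closed cubes $O_1,O_2\subset O$, each meeting $D$ in positive measure. There is a smooth $u_*$ supported in $O_2$, with $2u_*\in U$, such that

$$\kappa=\|\tau_C(\cdot\,;u_*,\theta)\,1\{L\in O_2\}\|>0.$$

Indeed, if $u_*=0$ does not work, then by (4.1) and (4.3) any such function with $\int_D|\nabla u_*|^2>0$ does.

Let $\varphi$ be smooth and supported in the open unit cube, with $\int|\nabla\varphi|^2=1$. Divide $O_1$ into equal cubes of side $\delta$. The averages of $1_D$ over these cubes converge to $1_D$ in $L_1(O_1)$ as $\delta\to0$. So for small $\delta$ there are $M\ge c\delta^{-k}$ cubes in each of which the complement of $D$ has measure at most $\delta^k/(2\|\nabla\varphi\|_\infty^2)$. Let $y_1,\dots,y_M$ be their lower corners and put

$$u_\omega(y)=u_*(y)+\alpha\delta^\beta\sum_{i=1}^M\omega_i\,\varphi\Big(\frac{y-y_i}\delta\Big),\qquad\omega\in\{0,1\}^M.$$

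For a sufficiently small fixed $\alpha>0$, these functions belong to $U$. Write $\tau_\omega$ for their conditional scores and $c_\omega$ for the corresponding multipliers.

By the Varshamov–Gilbert lemma, there is a set of at least $2^{M/8}$ vectors $\omega$ with mutual Hamming distances at least $M/8$. For distinct members of this set, (4.1) and (4.3) give

$$\|\tau_\omega-\tau_{\omega'}\|^2\ge c\delta^{2\beta-2}.$$

The multipliers cannot destroy this separation. Let $s=\|c_\omega\tau_\omega-c_{\omega'}\tau_{\omega'}\|$. All $\tau_\omega$ coincide on $\{L\in O_2\}$, where they have norm $\kappa$. Hence $I_C(u_\omega,\theta)>0$ and $|c_\omega-c_{\omega'}|\le s/\kappa$. Since $c_\omega\ge1$ and $\|\tau_{\omega'}\|\le C$,

$$\|\tau_\omega-\tau_{\omega'}\|\le s+|c_\omega-c_{\omega'}|\,\|\tau_{\omega'}\|\le Cs.$$

The targets $c_\omega\tau_\omega$ are therefore at mutual distances at least $c\delta^{\beta-1}$.

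The log likelihood ratio of one observation between any two of these hypotheses is bounded by $C\delta^\beta$. The Kullback–Leibler divergence for the sample is thus at most $CN\delta^{2\beta}$. Take $\delta$ of exact order $N^{-1/(2\beta+k)}$, with $N\delta^{2\beta+k}$ so small that this divergence is at most $(M/32)\log2$. By Fano's inequality (see Tsybakov (2009), Chapter 2), for large $N$ every estimator misses its target by at least $c\delta^{\beta-1}$, with probability at least $\frac12$, under one of the hypotheses. This proves (2.10).

**Proof of (ii).** Let $\nu_0$ be the law of $L$ on $S$ under $P$, and let $p_0$ be the density of its absolutely continuous part. Under $f(\cdot\,;u,\theta)$, the law of $L$ on $S$ has density $G_u=e^u/Ee^{u(L)}$ with respect to the known measure $\nu_0$. The functions $G_u$ are at least $e^{-2}$ and have uniformly bounded Hölder norms of order $\beta$.

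Put $\delta=N^{-1/(2\beta+k)}$. Let $\pi(z)$ be the vector of monomials of degree at most $l$, multiplied by $1\{|z|\le1\}$, and define

$$\Sigma_N(y)=\delta^{-k}\int(\pi\pi^T)\Big(\frac{v-y}\delta\Big)\,d\nu_0(v).$$

By the differentiation theorem, $\Sigma_N(y)\to p_0(y)\int\pi\pi^Tdz$ for Lebesgue almost every $y$. Let $D_m$ be the set of $y$ for which all eigenvalues of $\Sigma_N(y)$ lie in $[1/m,m]$ for every $N\ge m$. These sets increase and cover almost all of $\{p_0>0\}$. By Theorem 2.1(i), for large $m$ the event $W=R_O\cap\{L\in D_m\}$ has positive probability and satisfies $P(R_O\setminus W)<\varepsilon$.

For $y\in D_m$ and $N\ge m$, consider the local polynomial estimator

$$\Sigma_N(y)^{-1}\frac1{N\delta^k}\sum_{i:\,X_i\in S}\pi\Big(\frac{L(X_i)-y}{\delta}\Big).$$

By Taylor's formula, its expectation differs by $O(\delta^\beta)$ from the vector of Taylor coefficients of $z\mapsto G_u(y+\delta z)$ at zero. Its covariance matrix is $O(N^{-1}\delta^{-k})=O(\delta^{2\beta})$. Both bounds are uniform in $u\in U$ and $y\in D_m$.

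The constant coefficient $\hat G(y)$ therefore estimates $G_u(y)$ with mean squared error $O(\delta^{2\beta})$. The linear coefficients, divided by $\delta$, form an estimator $\hat G_1(y)$ of $\nabla G_u(y)$ with mean squared error $O(\rho_N)$. It follows that $\hat\gamma=\hat G_1/\max(\hat G,e^{-2})$ estimates $\nabla u=\nabla G_u/G_u$ with mean squared error $O(\rho_N)$, uniformly on $D_m$. By (4.1) and (4.2), the estimator

$$\hat\tau_N=\tau_{C0}+\hat\gamma(L)\cdot\Delta$$

has the required property on $W$. ∎

**Proof of Corollary 2.1.** Apply (2.10) with $W=R_O$ and $\hat\tau_N=\bar IJ_N$. Take $c_u=\bar I/I_E(u,\theta)$ when $I_C(u,\theta)>0$, and $c_u=1$ otherwise. These multipliers are at least 1 by (4.2). For the resulting $u$, the integrated mean squared error in (2.4) is at least $c\rho_N/\bar I^{\,2}$, which gives (2.11). ∎
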